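\documentclass[english,twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nospace]{cite}

\DeclareMathAlphabet\mathbfcal{OMS}{cmsy}{b}{n}
\def\T{\mathsf{T}}
\def\A{\mathbf{A}}
\def\C{\mathbf{C}}
\def\G{\mathbf{G}}
\def\HH{\mathbf{H}}
\def\I{\mathbf{I}}
\def\J{\mathbf{J}}
\def\B{\mathbfcal{B}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\e{\mathbf{e}}
\def\0{\mathbf{0}}
\newcommand*{\diag}[1]{\mathsf{diag}\{#1\}}
\newcommand*{\col}[1]{\mathsf{col}\{#1\}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{On Stability of Diffusion Filters Designed Without Knowledge of the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

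\begin{abstract}
In a diffusion filter, each agent corrects a state estimate using its observations and averages the result with those of its neighbours. It has been suggested that such filters are stable whenever their centralized counterparts are, even if the gains are chosen without knowledge of the network. This manuscript examines when that is true, for linear time-invariant models, fixed reversible combination weights, and constant or convergent gains. Gains that each agent designs as an observer for its own sensor can serve all collectively detectable networks if and only if the powers of the state matrix are bounded. Gains designed from the list of sensors, but not from the network, exist for every collectively detectable list if and only if these powers grow at most linearly, provided that non-real eigenvalues on the unit circle are semisimple. For a constant-velocity target with independent identical axes and position sensors, the classical diffusion Kalman filter is stable on all collectively detectable networks whose weights have nonnegative spectrum if and only if a single noise level is used throughout. Any two distinct levels, however close, make it diverge on some network. When neighbours pool their observations, it can diverge although all agents carry the same sensor and each could track the target alone.
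\end{abstract}

\section{Introduction}

Monitoring, tracking and coordination in multi-agent systems all rest on the ability of networked agents to estimate a common state. Among the simplest techniques for this purpose are those in which each agent runs a local filter and averages estimates with its neighbours~\cite{Olfati,Carli,CS,Sayed}. Much of their appeal is that the gains require no knowledge of the network. In the classical diffusion Kalman filter~\cite{CS}, each agent obtains its gain from its own Riccati recursion, and the estimates are combined using scalar weights.

This filter is customarily analysed under the assumption that the state is detectable from each neighbourhood. Talebi, Werner, Gupta and Huang~\cite{TWGH} argued that the centralized criterion, detectability from all sensors together, is enough. Besides proposing gains computed through a network-wide recursion, which are not studied here, they asserted that the classical filter also converges under this criterion. In their simulation of a constant-velocity target, the local covariances diverge while the estimation errors converge. The present work asks what lies behind that observation and how far it extends.

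The centralized criterion has been reached by other means, including matrix-valued fusion weights~\cite{BC,Qian}, augmented states~\cite{PM}, and routing tailored to the sensors~\cite{MS}. Other designs come with conditions that tie the dynamics to the graph~\cite{KJ,Fattore,Zhao}. Continuous-time observers that need only connectivity are known for neutrally stable systems~\cite{LH} and, under a commutativity condition on the coupling, for polynomially growing ones~\cite{KLS}. Closest in spirit are the study of graph-independent synchronizing gains in~\cite{Tuna} and the loss of stability of consensus of order three or more in large networks~\cite{TBS}. There the agents are identical, so that diagonalizing the network decouples the problem. Agents with different sensors admit no such decoupling.

In what follows, the question is studied for fixed reversible weights, a class containing the usual rules on undirected graphs. The main results are as follows.
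\begin{itemize}
\item If the designer knows the sensors but not the network, the centralized criterion can always be met if and only if $\|\A^{n}\|=O(n)$, where $\A$ is the state matrix. Sufficiency assumes that non-real eigenvalues on the unit circle are semisimple (Theorem~\ref{Th:List}).
\item If each agent designs an observer for its own sensor, by any method, the criterion can always be met if and only if $\|\A^{n}\|=O(1)$ (Theorem~\ref{Th:Local}).
\item The constant-velocity model lies between these bounds. With position sensors and weights of nonnegative spectrum, the classical filter meets the criterion on all networks exactly when a single noise level is used (Theorems~\ref{Th:Kalman} and~\ref{Th:CV}). Thus, the assertion of~\cite{TWGH} is false in general, and even detectability at every agent is insufficient (Corollary~\ref{Cor:Pool}).
\end{itemize}

Several ideas are borrowed. Convex-hull arguments for heterogeneous networks appear in~\cite{LV}, and the sensor-by-sensor decomposition is that of~\cite{MS}. The gains of Theorem~\ref{Th:List} are built from the kernels that represent typically real functions~\cite{Robertson}. The instability behind the negative results is the analogue of flutter under a non-symmetric stiffness in mechanics~\cite{KM}.

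\noindent\textit{\textbf{Mathematical Notations}}: Bold lowercase and uppercase letters stand for column vectors and matrices, and inequalities between symmetric matrices refer to the semidefinite order. The remaining symbols are:
\begin{IEEEdescription}
\item[$\mathbf{1},\I$] \hspace{0.4cm}all-ones vector and identity matrix
\item[$(\cdot)^{\T},(\cdot)^{*}$] \hspace{0.4cm}transpose and conjugate transpose
\item[$(\cdot)^{\{l,i\}}$] \hspace{0.4cm}entry in row $l$ and column $i$
\item[$\rho(\cdot)$] \hspace{0.4cm}spectral radius
\item[$\diag{\cdot}$] \hspace{0.4cm}block-diagonal matrix
\item[$\col{\cdot}$] \hspace{0.4cm}block-column matrix
\item[$\otimes$] \hspace{0.4cm}Kronecker product
\item[$\mathbb{D},\mathrm{j}$] \hspace{0.4cm}open unit disc and imaginary unit
\end{IEEEdescription}

\section{Preliminaries \& Background}

\subsection{Network Model}

The agents form the finite node set $\mathcal{N}$ of a fixed, strongly connected graph. Agent $l$ gives a weight $c_{l,i}>0$ to each member $i$ of its neighbourhood $\mathcal{N}_{l}$, which contains $l$. The matrix $\C$ of these weights is right-stochastic and primitive.

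\begin{assumption}
Unless stated otherwise, the network is \emph{reversible}: $\pi_{l}c_{l,i}=\pi_{i}c_{i,l}$ for some positive numbers $\pi_{l}$.
\end{assumption}

Symmetric weights, and uniform averaging over the neighbourhoods of an undirected graph, are reversible. The matrix $\mathbf{S}=\diag{\sqrt{\pi_{l}}}\,\C\,\diag{1/\sqrt{\pi_{l}}}$ is then symmetric. Its spectrum lies in $(-1,1]$, and $1$ is a simple eigenvalue with eigenvector $\col{\sqrt{\pi_{l}}}$. A reversible network is called \emph{lazy} if this spectrum lies in $[0,1]$. Replacing $\C$ with $(\I+\C)/2$ always achieves this.

\subsection{Distributed Filtering Paradigm}

The state and the observation of agent $l$ obey
\begin{equation}
\mathbf{x}_{n+1}=\A\mathbf{x}_{n}+\mathbf{v}_{n},\qquad
\mathbf{y}_{l,n}=\HH_{l}\mathbf{x}_{n}+\mathbf{w}_{l,n}
\end{equation}
with real matrices. An agent with $\HH_{l}=\0$ is called a \emph{relay}.

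\begin{assumption}
The noises are zero-mean, white, Gaussian, and independent of each other and of the initial errors. Their covariances are $\boldsymbol{\Sigma}_{\mathbf{v}}\geq0$ and $\mathbf{R}_{l}>0$.
\label{As:Noise}
\end{assumption}

A network, or a list of sensors, is \emph{collectively detectable} if $\{\A,\col{\HH_{l}}\}$ is detectable. This is the condition for a stabilizing centralized gain to exist~\cite{KSH}.

\section{Distributed Filtering Framework}

\subsection{Distributed Filtering Operations}

Each agent carries out the operations
\begin{equation}
\begin{aligned}
\boldsymbol{\phi}_{l,n+1}&=(\I-\G_{l}\HH_{l})\A\hat{\mathbf{x}}_{l,n}+\G_{l}\mathbf{y}_{l,n+1}\\
\hat{\mathbf{x}}_{l,n+1}&=\sum_{i\in\mathcal{N}_{l}}c_{l,i}\boldsymbol{\phi}_{i,n+1}.
\end{aligned}
\label{eq:Filter}
\end{equation}
Apart from additive noise, the network-wide error is multiplied at each step by
\begin{equation}
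\B=(\C\otimes\I)(\I-\mathbfcal{G}\mathbfcal{H})(\I\otimes\A)
\end{equation}
where $\mathbfcal{G}=\diag{\G_{l}}$ and $\mathbfcal{H}=\diag{\HH_{l}}$. The filter is \emph{stable} if $\rho(\B)<1$, and it \emph{diverges} if $\rho(\B)>1$. For convergent time-varying gains, these terms refer to the limiting gains.

A stable filter is asymptotically unbiased and has bounded error covariance. If $\rho(\B)>1\geq\rho(\A)$, the mean-square error tends to infinity under Assumption~\ref{As:Noise}. Indeed, a left eigenvector for an eigenvalue of modulus greater than one cannot annihilate $(\C\otimes\I)\mathbfcal{G}$, since it would then be a left eigenvector of $\C\otimes\A$. Therefore, the observation noise excites this mode.

\begin{rem}
A divergent network remains divergent when further agents, with any fixed gains, are attached weakly. To see this, use the weights $(1-\delta)\diag{\C,\I}+\delta\C'$, where $\C'$ is a lazy weight matrix for the enlarged graph that is reversible for an extension of $\{\pi_{l}\}$, and let $\delta\to0$. Reversibility, laziness and symmetry can all be preserved in this way.
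\label{Rem:Attach}
\end{rem}

For a reversible network, $\B$ has the same characteristic polynomial as $(\mathbf{S}\otimes\A)(\I-\mathbfcal{G}\mathbfcal{H})$. Suppose that each agent other than the relays has a scalar sensor $\h^{\T}_{l}$ and gain $\g_{l}$. Define the rational functions
\begin{equation}
T_{l,i}(z)=\sum_{k\geq1}\h^{\T}_{l}\A^{k}\g_{i}\,z^{k}.
\end{equation}
The identity $\det(\I+\mathbf{XY})=\det(\I+\mathbf{YX})$ gives
\begin{equation}
\det(\I-z\B)=\det(\I-z\mathbf{S}\otimes\A)\det(\I+\mathbf{T}(z))
\label{eq:Det}
\end{equation}
where $\mathbf{T}(z)$ is indexed by the sensing agents and has entries $(T_{l,i}(z\mathbf{S}))^{\{l,i\}}$. When $\rho(\A)\leq1$, the filter diverges exactly when the last factor has a zero in $\mathbb{D}$.

For an isolated agent, this factor is the \emph{return difference}
\begin{equation}
F(z)=1+T_{l,l}(z)=\frac{\det(\I-z(\I-\g_{l}\h^{\T}_{l})\A)}{\det(\I-z\A)}.
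\label{eq:Return}
\end{equation}
A \emph{pair} is the lazy network of one sensing agent and one relay with $\C=\lambda\I+(1-\lambda)\mathbf{1}[\theta,1-\theta]$, where $0\leq\lambda<1$ and $0<\theta<1$. Since $(\mathbf{S}^{k})^{\{1,1\}}=\theta+(1-\theta)\lambda^{k}$, its factor is
\begin{equation}
\theta F(z)+(1-\theta)F(\lambda z).
\label{eq:Pair}
\end{equation}

One return difference will recur. With $u=(1+z)/(1-z)$,
\begin{equation}
1+\sum_{k\geq1}(\alpha+k\beta)z^{k}=a_{0}+a_{1}u+a_{2}u^{2}
\label{eq:AB}
\end{equation}
where $a_{1}=\alpha/2$, $a_{2}=\beta/4$ and $a_{0}=1-a_{1}-a_{2}$. The map $z\mapsto u$ takes $\mathbb{D}$ to the right half-plane. Hence, for real $\alpha$ and $\beta\neq0$, this function has no zero in $\overline{\mathbb{D}}$ if and only if $a_{0},a_{1},a_{2}>0$.

\subsection{Stability Analysis}

Let $\Lambda$ be $[0,1]$ or $(-1,1]$. Call $F$ \emph{one-sided on $\Lambda$} if, for each $\zeta$ with $|\zeta|=1$, zero is not a convex combination of the finite values $F(\lambda\zeta)$, $\lambda\in\Lambda$. The first result concerns agents that share a gain vector. It shows that the worst lazy networks then have at most two agents.

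\begin{theorem}
Let $\rho(\A_{0})\leq1$, with $\{\A_{0},\h^{\T}\}$ observable and $\{\A_{0},\g\}$ stabilizable, and let $F$ be the return difference of $(\A_{0},\h,\g)$. Consider $\A=\I_{d}\otimes\A_{0}$ and networks in which
\[
\G_{l}\HH_{l}=\mathbf{E}_{l}\otimes\g\h^{\T},\quad 0\leq\mathbf{E}_{l}\leq\I,\quad\sum_{l}\mathbf{E}_{l}>0.
\]
\begin{enumerate}
\item[(a)] If $F$ is one-sided on $\Lambda$, the filter is stable on every such reversible network whose weights have spectrum in $\Lambda$.
\item[(b)] If $F$ is not one-sided on $[0,1]$, stability fails for an isolated agent or a pair, with $\mathbf{E}_{l}=\I$ at the sensing agent.
\end{enumerate}
\label{Th:Phase}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:Phase}]
For (a), let $0<|z|\leq1$ and suppose that $\e=\col{\e_{l}}$ satisfies $\e=z(\mathbf{S}\otimes\A)(\I-\mathbfcal{G}\mathbfcal{H})\e$. It must be shown that $\e=\0$. Put $\mathbf{p}_{l}=(\I\otimes\h^{\T})\e_{l}$ and $\mathbf{f}_{l}=\mathbf{E}_{l}\mathbf{p}_{l}$. Let tildes denote components in an orthonormal eigenbasis of $\mathbf{S}$, with eigenvalues $\lambda_{k}$. Then
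\[
\tilde{\e}_{k}=z\lambda_{k}(\I\otimes\A_{0})(\tilde{\e}_{k}-\tilde{\mathbf{f}}_{k}\otimes\g).
\]
If $\I-z\lambda_{k}\A_{0}$ is invertible, this yields $\tilde{\mathbf{p}}_{k}=(1-F(z\lambda_{k}))\tilde{\mathbf{f}}_{k}$. Otherwise, take a left null vector $\boldsymbol{\psi}^{\T}$ of that matrix. Stabilizability gives $\boldsymbol{\psi}^{\T}\g\neq0$, so multiplication by $\I\otimes\boldsymbol{\psi}^{\T}$ yields $\tilde{\mathbf{f}}_{k}=\0$. Parseval's identity, applied to $\sum_{l}\mathbf{f}^{*}_{l}\mathbf{p}_{l}$ and $\sum_{l}\|\mathbf{f}_{l}\|^{2}$, now gives
\[
\sum_{l}\mathbf{p}^{*}_{l}(\mathbf{E}_{l}-\mathbf{E}^{2}_{l})\mathbf{p}_{l}+\sum_{k:\,\tilde{\mathbf{f}}_{k}\neq\0}F(z\lambda_{k})\|\tilde{\mathbf{f}}_{k}\|^{2}=0.
\]
The first sum is a nonnegative multiple of $F(0)=1$, and $|z|\lambda_{k}\in\Lambda$. One-sidedness therefore forces every $\mathbf{f}_{l}$ to vanish. Thus $\e=z(\mathbf{S}\otimes\A)\e$, which implies $\e_{l}=\sqrt{\pi_{l}}\,\boldsymbol{\xi}$ with $\boldsymbol{\xi}=z\A\boldsymbol{\xi}$. From $\sum_{l}\mathbf{E}_{l}>0$ it follows that $(\I\otimes\h^{\T})\boldsymbol{\xi}=\0$, and observability gives $\boldsymbol{\xi}=\0$.

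For (b), it suffices to take $d=1$. If $F$ has a zero in $\overline{\mathbb{D}}$, the isolated agent is not stable. Otherwise, $F$ has a continuous argument along the radius on which one-sidedness fails, leaving out a possible pole at its end. If no two values of this argument differed by $\pi$, every finite set of values of $F$ on the radius would lie in an open half-plane bounded by a line through the origin. Hence, two of them point in opposite directions, and \eqref{eq:Pair} vanishes at some $z\in\overline{\mathbb{D}}$ for some pair.
\end{IEEEproof}

Two obstructions to stability are identified next. The first restricts each gain separately.

\begin{lemma}
Let $\rho(\A)\leq1$, and consider a scalar sensor and gain for which no pair diverges. Then, the poles of $F$ on the unit circle have order at most two. If $\zeta$ is such a pole of order two, $F(\zeta z)$ has real Taylor coefficients.
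\label{Le:Order}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{Le:Order}]
The functions \eqref{eq:Pair} have no zero in $\mathbb{D}$. Letting $\theta\to1$, Hurwitz's theorem shows that $F$ has none. Let $\varphi$ be its continuous argument on $\mathbb{D}$, with $\varphi(0)=0$. Since $F(z)$ and $F(\lambda z)$ never point in opposite directions, continuity in $\lambda$ gives $|\varphi(z)-\varphi(\lambda z)|<\pi$.

At a pole $\zeta$ of order $m$, there is a constant $\gamma$ such that
\[
\varphi(z)=\gamma-m\arg(1-z/\zeta)+o(1)\quad\text{as }z\to\zeta.
\]
Let $z\to\zeta$ within $\mathbb{D}$ so that $\arg(1-z/\zeta)$ tends to $\pi/2$, and then so that it tends to $-\pi/2$. Together, these limits give
\[
|\gamma-\varphi(\lambda\zeta)|+m\pi/2\leq\pi,\qquad0\leq\lambda<1.
\]
Thus $m\leq2$. If $m=2$, then $\varphi(\lambda\zeta)$ is constant and equals $\varphi(0)=0$, so that $F(\lambda\zeta)$ is real for $0\leq\lambda<1$.
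\end{IEEEproof}

The second obstruction requires any two sensors that act on a double pole to influence each other reciprocally.

\begin{lemma}
Let $\rho(\A)\leq1$ and $|\zeta|=1$. Consider two scalar sensors with gains, such that for $l,i\in\{1,2\}$ the functions $L_{l,i}(z)=T_{l,i}(\zeta z)$ have real coefficients and
\[
\lim_{z\to1}(1-z)^{2}L_{l,i}(z)=b_{i}\neq0.
\]
Unless $L_{1,2}/b_{2}$ and $L_{2,1}/b_{1}$ are the same function, the filter diverges on a lazy network with symmetric weights, made of relays and three copies of each sensor.
\label{Le:Recip}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{Le:Recip}]
Let $\mathbf{N}=\I+\frac{1}{2}[L_{l,i}(\lambda)]$. All but finitely many $\lambda\in(0,1)$ satisfy
\begin{equation}
\det\mathbf{N}\neq0\quad\text{and}\quad b_{1}L_{1,2}(\lambda)\neq b_{2}L_{2,1}(\lambda).
\label{eq:Choice}
\end{equation}
Fix a rational one. Form three groups of $M$ agents, indexed by $k$ modulo $3$. Each contains one sensor of each type and $M-2$ relays. Let $\boldsymbol{\Pi}$ average within the groups. Let $\boldsymbol{\Pi}'$ average the first sensor of group $k$ with the second sensor of group $k+1$, leaving the relays unchanged. Both are orthogonal projectors, so $\C=(1-\lambda)\boldsymbol{\Pi}+\lambda\boldsymbol{\Pi}'$ is symmetric and lazy.

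Put $\omega=\exp(2\pi\mathrm{j}/3)$ and $\varepsilon=M^{-1/2}$. Consider the vectors that, in group $k$, equal $\omega^{k}\xi_{0}/\sqrt{M-2}$ at the relays, $\omega^{k}\xi_{1}$ at the first sensor, and $\omega^{k-1}\xi_{2}$ at the second. They form an invariant subspace on which $\C$ acts as
\[
\mathbf{W}=(1-\lambda)\mathbf{u}\mathbf{u}^{*}+\lambda\,\diag{1,\mathbf{P}}
\]
where $\mathbf{u}=[\sqrt{1-2\varepsilon^{2}},\varepsilon,\varepsilon\omega]^{\T}$ and $\mathbf{P}=\frac{1}{2}\mathbf{1}\mathbf{1}^{\T}$ is $2\times2$. Since the gains depend only on the type of agent, $\B$ has a corresponding invariant subspace, on which \eqref{eq:Det} holds with $\mathbf{W}$ in place of $\mathbf{S}$.

At $\varepsilon=0$, the matrix $\mathbf{W}=\diag{1,\lambda\mathbf{P}}$ has the simple eigenvalues $1,\lambda,0$. By first-order perturbation, its largest eigenvalue is $1+O(\varepsilon^{2})$, with unit eigenvector $\col{1,\varepsilon\boldsymbol{\eta}}+O(\varepsilon^{2})$, where
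\[
\boldsymbol{\eta}=(1-\lambda)(\I-\lambda\mathbf{P})^{-1}[1,\omega]^{\T}.
\]
The real matrix applied to $[1,\omega]^{\T}$ is invertible, so $\im(\bar{\eta}_{1}\eta_{2})\neq0$.

Set $z=\zeta(1-\varepsilon s)$. Uniformly on compact subsets of $\re s>0$, the spectral decomposition of $\mathbf{W}$ gives
\[
\I+\mathbf{T}(z)\to\mathbf{N}+s^{-2}\boldsymbol{\eta}\boldsymbol{\eta}^{*}\diag{b_{1},b_{2}}\quad\text{as }\varepsilon\to0.
\]
The determinant of the limit is $(1+\kappa s^{-2})\det\mathbf{N}$, where $\kappa=\boldsymbol{\eta}^{*}\diag{b_{1},b_{2}}\mathbf{N}^{-1}\boldsymbol{\eta}$. By \eqref{eq:Choice},
\[
\im\kappa=\im(\bar{\eta}_{1}\eta_{2})\,\frac{b_{2}L_{2,1}(\lambda)-b_{1}L_{1,2}(\lambda)}{2\det\mathbf{N}}\neq0.
\]
Thus $s^{2}=-\kappa$ has a root with $\re s>0$. By Hurwitz's theorem, for large $M$ the function $\det(\I+\mathbf{T}(z))$ vanishes at a nearby value of $s$, for which $|z|<1$.
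\end{IEEEproof}

\begin{rem}
This divergence also occurs with uniform weights on a regular graph. Let $K$ be a common denominator of the weights above, and replace each agent with $2K$ copies. Join the copies of distinct agents $l,i$ by a $Kc_{l,i}$-regular bipartite graph, and the copies of $l$ by a $(Kc_{l,l}-1)$-regular graph. With all weights equal to $1/K$, errors that agree across copies evolve under $\B$. Hence, some connected component diverges.
\end{rem}

\subsection{Gains That Do Not Depend on the Network}

Given a list of sensors, gains for them are called \emph{network-independent} if the filter is stable on every reversible network made of one or more copies of each sensor, with its gain, and any number of relays.

\begin{theorem}
If every collectively detectable list of sensors has network-independent gains, then $\|\A^{n}\|=O(n)$. The converse holds if the non-real eigenvalues of $\A$ on the unit circle are semisimple.
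\label{Th:List}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:List}]
The growth condition means that $\rho(\A)\leq1$ and that Jordan blocks on the unit circle have size at most two.

\emph{Necessity.} The weights $\C=\mathbf{1}\boldsymbol{\pi}^{\T}$ are reversible, and the nonzero eigenvalues of $\B$ are then those of
\begin{equation}
\Big(\I-\sum_{l}\pi_{l}\G_{l}\HH_{l}\Big)\A.
\label{eq:Average}
\end{equation}
If $\rho(\A)>1$, giving almost all weight to a relay causes divergence.

Suppose instead that a Jordan block of size at least three has eigenvalue $\mu$ with $|\mu|=1$. Let $V$ be the subspace of the corresponding real Jordan block, and $V'$ an invariant complement. Take a scalar sensor that observes $V$ and vanishes on $V'$, and a second sensor with kernel $V$. This list is collectively detectable. For any gains, give the sensors and one relay the weights $\varepsilon$, $\frac{1}{2}$ and $\frac{1}{2}-\varepsilon$.

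Since the first sensor has rank one, \eqref{eq:Average} has characteristic polynomial $\chi_{0}+\varepsilon\chi_{1}$. At $\varepsilon=0$, the matrix acts as $\A$ on $V$, so $\mu$ is a root of $\chi_{0}$ of order $m\geq3$. If $\chi_{1}(\mu)=0$, then $\mu$ remains an eigenvalue. Otherwise, $m$ roots leave $\mu$ as $\mu+(c\varepsilon)^{1/m}(1+o(1))$ with $c\neq0$. Their directions are equally spaced, so one points strictly out of the unit disc. In both cases, stability fails.

\emph{Sufficiency.} Let $V_{0}$ be the real spectral subspace of $\A$ for the unit circle, and let $\h^{\T}_{1},\ldots,\h^{\T}_{p}$ be all the rows of all the sensors. Define the $\A$-invariant subspaces
\[
V_{k}=\{\mathbf{x}\in V_{k-1}:\h^{\T}_{k}\A^{n}\mathbf{x}=0\text{ for all }n\geq0\}.
\]
Detectability gives $V_{p}=\{\0\}$. The gain column $\g_{k}$ of row $k$ will be chosen in $V_{k-1}$. Then $\g_{k}\h^{\T}_{k}$ has range in $V_{k-1}$ and vanishes on $V_{k}$. It preserves every subspace of the chain, and acts as zero on all successive quotients other than $V_{k-1}/V_{k}$. Hence, $\B$ is block triangular, and its block on the quotient by $V_{0}$ is stable. It remains to treat each nonzero quotient $V_{k-1}/V_{k}$, taking $\g_{k}=\0$ for the others.

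On such a quotient, of dimension $m$, there is a single observable pair $\{\A_{0},\h^{\T}\}$. Thus, the characteristic polynomial of $\A_{0}$ is its minimal polynomial, which divides that of $\A$ on $V_{0}$. It follows that $\det(\I-z\A_{0})=q_{1}(z)\cdots q_{r}(z)$ with coprime factors, each of the form $1\pm z$ or $1-2cz+z^{2}$ with $-1\leq c\leq1$. Set
\begin{equation}
F(z)=\frac{1}{r+1}\Big(1+\sum_{i=1}^{r}\frac{1}{q_{i}(z)}\Big).
\label{eq:Design}
\end{equation}
As $\A_{0}$ is invertible and the pair is observable, the map $\g\mapsto\sum_{n\geq1}\h^{\T}\A^{n}_{0}\g z^{n}$ is injective. It is therefore onto the $m$-dimensional space of real functions $zq(z)/\det(\I-z\A_{0})$ with $\deg q<m$, and this space contains $F-1$. Hence, \eqref{eq:Design} is the return difference of a real gain $\g$. Since $F$ has degree $m$, the pair $\{\A_{0},\g\}$ is controllable.

Direct calculation gives
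\begin{align*}
\im\frac{z}{1\pm z}&=\frac{\im z}{|1\pm z|^{2}}\\
\im\frac{z}{1-2cz+z^{2}}&=\frac{(1-|z|^{2})\im z}{|1-2cz+z^{2}|^{2}}.
\end{align*}
For non-real $\zeta$ on the unit circle and $-1\leq\lambda\leq1$, all finite values of $F$ therefore satisfy
\[
\frac{\im(\zeta F(\lambda\zeta))}{\im\zeta}\geq\frac{1}{r+1}.
\]
For $\zeta=\pm1$, the finite values are positive. Thus $F$ is one-sided on $(-1,1]$. Let $\g_{k}\in V_{k-1}$ represent $\g$. Theorem~\ref{Th:Phase}(a), with $d=1$ and $\mathbf{E}_{l}\in\{0,1\}$, shows that the block is stable on every reversible network containing this sensor.
\end{IEEEproof}

The gains in Theorem~\ref{Th:List} depend on the whole list of sensors, whereas classical filters use less. For a given $\A$, a \emph{local design} assigns to every observation matrix $\HH$ a gain $\G(\HH)$ with which an isolated agent tracks what it can observe. That is, $(\I-\G(\HH)\HH)\A$ has spectral radius below one on the quotient by the unobservable subspace of $\{\A,\HH\}$.

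\begin{theorem}
A local design that makes the filter stable on all collectively detectable lazy networks exists if and only if $\|\A^{n}\|=O(1)$. In that case, one design serves all collectively detectable networks, reversible or not.
\label{Th:Local}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:Local}]
\emph{Sufficiency.} This is the familiar argument for neutrally stable systems, cf.~\cite{Tuna,LH}. Choose coordinates in which $\A=\diag{\mathbf{O},\A_{s}}$, with $\mathbf{O}$ orthogonal and $\rho(\A_{s})<1$. For $\HH=[\HH',\HH'']$, set
\[
\G(\HH)=\col{\HH'^{\T},\0}/(1+\|\HH'\|^{2}).
\]
By triangularity, it suffices to consider $(\C\otimes\mathbf{O})\diag{\mathbf{K}_{l}}$ with $\mathbf{K}_{l}=\I-\HH'^{\T}_{l}\HH'_{l}/(1+\|\HH'_{l}\|^{2})$. Each $\mathbf{K}_{l}$ fixes the kernel of $\HH'_{l}$ and strictly shortens all other vectors.

Let $\col{\e_{l}}$ be an eigenvector whose eigenvalue has modulus at least one. If $\|\e_{l}\|$ is maximal, then each $i\in\mathcal{N}_{l}$ must also have maximal $\|\e_{i}\|$, and $\HH'_{i}\e_{i}=\0$. By connectivity, this holds at every agent. The vector is then an eigenvector of $\C\otimes\mathbf{O}$. By primitivity, all $\e_{l}$ equal one eigenvector of $\mathbf{O}$, which contradicts detectability. The same argument for a single agent, on the orthogonal complement of the unobservable subspace of $\{\mathbf{O},\HH'\}$, shows that this is a local design.

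\emph{Necessity.} Suppose that such a design exists. No lazy network can diverge under it, collectively detectable or not, since an agent with $\HH=\I$ could be attached as in Remark~\ref{Rem:Attach}. A single relay shows that $\rho(\A)\leq1$.

Suppose that a Jordan block of size $m\geq2$ has eigenvalue $\mu$ with $|\mu|=1$. Let $\A_{1}$ be the corresponding real Jordan block, and choose $\h$ with $\{\A_{1},\h^{\T}\}$ observable. For $\tau\in\mathbb{Z}$, consider the sensor $\h^{\T}_{\tau}=\h^{\T}\A^{4\tau}_{1}$, extended by zero on an invariant complement. Only the component $\g_{\tau}$ of its gain within the block enters the functions $T_{\sigma,\tau}$. By \eqref{eq:Return} and the definition of a local design, its return difference $F_{\tau}$ has no zero in $\overline{\mathbb{D}}$, and its only poles are $\mu$ and $\bar{\mu}$, of order $m$.

Lemma~\ref{Le:Order} gives $m=2$ and shows that $F_{\tau}(\bar{\mu}z)$ has real coefficients. Its set of poles $\{1,\mu^{2}\}$ is thus closed under conjugation, so that
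\begin{equation}
\mu^{4}=1.
\label{eq:Fourth}
\end{equation}
Let $q=1$ if $\mu=\pm1$, and $q=2$ if $\mu=\pm\mathrm{j}$. Since $((\bar{\mu}\A_{1})^{q}-\I)^{2}=\0$, the sequence $t_{\tau}(k)=\h^{\T}_{\tau}(\bar{\mu}\A_{1})^{k}\g_{\tau}$, $k\in\mathbb{Z}$, is affine on each residue class modulo $q$. If $q=2$, its terms with positive odd index are both real and imaginary, so all its odd terms vanish. Write $t_{\tau}(qk)=\alpha_{\tau}+k\beta_{\tau}$. Then
\[
T_{\sigma,\tau}(\bar{\mu}z)=\sum_{k\geq1}\Big(\alpha_{\tau}+\Big(k+\frac{4(\sigma-\tau)}{q}\Big)\beta_{\tau}\Big)z^{qk}.
\]
Taking $\sigma=\tau$ and using \eqref{eq:AB} gives $\alpha_{\tau},\beta_{\tau}>0$. Lemma~\ref{Le:Recip} applies to the sensors $0$ and $\tau$, with $\zeta=\bar{\mu}$ and limits $\beta_{0}/q^{2}$ and $\beta_{\tau}/q^{2}$. As no network diverges, $T_{0,\tau}/\beta_{\tau}=T_{\tau,0}/\beta_{0}$, that is,
\[
\frac{\alpha_{\tau}}{\beta_{\tau}}=\frac{\alpha_{0}}{\beta_{0}}+\frac{8\tau}{q}.
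\]
The right side is negative for sufficiently negative $\tau$, which is a contradiction.
\end{IEEEproof}

\begin{rem}
The semisimplicity hypothesis of Theorem~\ref{Th:List} cannot simply be dropped. Let $\A$ be the real $4\times4$ Jordan block of a double pair $\mu,\bar{\mu}$ on the unit circle, observed by one scalar sensor. The derivation of \eqref{eq:Fourth} shows that no network-independent gain exists if $\mu^{4}\neq1$. General matrices with such blocks are not classified here.
\end{rem}

\subsection{The Classical Diffusion Kalman Filter}

Consider a state with $d\geq1$ independent identical axes, so that
\begin{equation}
\A=\I_{d}\otimes\A_{0},\quad\boldsymbol{\Sigma}_{\mathbf{v}}=\I_{d}\otimes\mathbf{Q},\quad\HH_{l}=\mathbf{U}_{l}\otimes\h^{\T}.
\label{eq:Axes}
\end{equation}
Here $\{\A_{0},\h^{\T}\}$ is observable, $\{\A_{0},\mathbf{Q}^{1/2}\}$ is stabilizable, $\rho(\A_{0})=1$, and each $\mathbf{U}_{l}$ is arbitrary. Put $\J_{l}=\mathbf{U}^{\T}_{l}\mathbf{R}^{-1}_{l}\mathbf{U}_{l}$. Collective detectability means $\sum_{l}\J_{l}>0$. The reciprocals of the nonzero eigenvalues of $\J_{l}$ are called the \emph{noise levels} of agent $l$.

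The classical filter is \eqref{eq:Filter} with $\G_{l,n}=\mathbf{M}_{l,n}\HH^{\T}_{l}\mathbf{R}^{-1}_{l}$, where $\mathbf{M}_{l,0}=\I$ and
\[
\mathbf{M}^{-1}_{l,n+1}=(\A\mathbf{M}_{l,n}\A^{\T}+\boldsymbol{\Sigma}_{\mathbf{v}})^{-1}+\HH^{\T}_{l}\mathbf{R}^{-1}_{l}\HH_{l}
\]
read in covariance form if a matrix is singular. In an eigenbasis of $\J_{l}$, this recursion splits into $d$ single-axis recursions. Those on the kernel of $\J_{l}$ are unbounded, but do not enter the gain. The others converge~\cite{KSH}, and the limiting gain satisfies
\begin{equation}
\G_{l}\HH_{l}=\sum_{r}\mathbf{E}_{l,r}\otimes\g_{r}\h^{\T}.
\label{eq:Limit}
\end{equation}
Here $\mathbf{E}_{l,r}$ is the eigenprojector of $\J_{l}$ for $1/r$, and $\g_{r}$ is the stabilizing single-axis Kalman gain for noise variance $r$.

Let $F_{r}$ be the return difference of $\g_{r}$, and $s_{r}\geq r$ the innovation variance. The Riccati equation gives $s_{r}(1-\h^{\T}\g_{r})=r$ and the standard factorization~\cite{KSH}
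\begin{equation}
s_{r}|F_{r}(z)|^{2}=r+\|\h^{\T}(z^{-1}\I-\A_{0})^{-1}\mathbf{Q}^{1/2}\|^{2}
\label{eq:Spectral}
\end{equation}
on the unit circle, away from the poles.

\begin{theorem}
In the model \eqref{eq:Axes}, let $1$ be a multiple eigenvalue of $\A_{0}$, and let $\mathcal{R}$ be a nonempty set of positive numbers. The classical filter is stable on all collectively detectable lazy networks with noise levels in $\mathcal{R}$ if and only if $\mathcal{R}$ has a single element $r$ and $F_{r}$ is one-sided on $[0,1]$. If $\mathcal{R}$ has more than one element, or the multiplicity exceeds two, the filter diverges on some such network.
\label{Th:Kalman}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:Kalman}]
For $\mathcal{R}=\{r\}$, the equivalence follows from \eqref{eq:Limit} and Theorem~\ref{Th:Phase}. For divergence it suffices to take $d=1$, since the choices $\mathbf{U}_{l}\in\{\0,\I\}$ give $d$ copies of that case. By \eqref{eq:Return}, the order of the pole of $F_{r}$ at $1$ is the multiplicity of that eigenvalue. If it exceeds two, Lemma~\ref{Le:Order} provides a divergent pair.

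Let the multiplicity be two, and take distinct $r,r'\in\mathcal{R}$. Lemma~\ref{Le:Recip}, with $\zeta=1$, provides a divergent network unless $F_{r'}-1=cT$, where $T=F_{r}-1$ and $c\neq0$ is real. In that event, \eqref{eq:Spectral} gives
\[
(s_{r'}c^{2}-s_{r})|T|^{2}+2(s_{r'}c-s_{r})\re T+s_{r'}-s_{r}=r'-r.
\]
As $z=\exp(\mathrm{j}\vartheta)\to1$, $|T|^{2}$ grows as $\vartheta^{-4}$ and $|\re T|$ as $\vartheta^{-2}$. Both coefficients must vanish. Hence $c=1$ and $s_{r'}=s_{r}$, so that $r'=r$, which is a contradiction.
\end{IEEEproof}

\section{Target Tracking Examples}

The problem of tracking a constant-velocity target with position sensors is now solved in closed form. With velocity measured per sampling interval, the model is \eqref{eq:Axes} with
\begin{equation}
\A_{0}=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad\h=\begin{bmatrix}1\\0\end{bmatrix},\quad\mathbf{Q}=\begin{bmatrix}q_{11}&q_{12}\\q_{12}&q_{22}\end{bmatrix}
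\label{eq:CV}
\end{equation}
and $q_{22}>0$. By Theorem~\ref{Th:Kalman}, any two distinct noise levels cause divergence on some network. The case of a single level remains.

\begin{theorem}
For the model \eqref{eq:CV}, consider the classical filter on collectively detectable networks in which every noise level equals $r$.
\begin{enumerate}
\item[(a)] It is stable on all lazy networks.
\item[(b)] It is stable on all reversible networks if $4r\geq q_{12}-q_{11}$, and diverges on one otherwise.
\item[(c)] It diverges on some network that is not reversible.
\end{enumerate}
\label{Th:CV}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:CV}]
Write $\g_{r}=[\alpha,\beta]^{\T}$. Then $F=F_{r}$ is given by \eqref{eq:AB}, with $a_{0},a_{1},a_{2}>0$. For $z\in\overline{\mathbb{D}}\setminus\{1\}$, write $u=x+\mathrm{j}y$. Here $x\geq0$, with equality only on the unit circle, and $y$ has the sign of $\im z$. For real $z$, $F(z)$ is positive. For non-real $z$,
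\[
\im F(z)=y(a_{1}+2a_{2}x)
\]
has the strict sign of $\im z$. Since $F(0)=1$, the function $F$ is one-sided on $[0,1]$, which proves (a).

For (b), let $z\to1$ and then set $z=-1$ in \eqref{eq:Spectral} to obtain
\begin{equation}
16s_{r}a^{2}_{2}=q_{22},\qquad s_{r}a^{2}_{0}=r+\nu
\label{eq:Moments}
\end{equation}
where $\nu=(q_{11}-q_{12})/4+q_{22}/16\geq0$. Thus, $a_{0}\geq a_{2}$ if and only if $4r\geq q_{12}-q_{11}$. Subtracting $s_{r}(1-2a_{1})=r$ from the second equation gives
\begin{equation}
(a_{1}+a_{2})^{2}-2a_{2}=\nu/s_{r}\geq0.
\label{eq:Damping}
\end{equation}
As $a_{0}+a_{1}+a_{2}=1$, this implies $a^{2}_{1}\geq2a_{0}a_{2}+a^{2}_{2}$.

Suppose $a_{0}\geq a_{2}$, so that $a^{2}_{1}\geq3a^{2}_{2}$. On the diameter through a non-real $\zeta=\exp(\mathrm{j}\vartheta)$, one has $2y\cot\vartheta=|u|^{2}-1$, and hence
\begin{multline*}
\re F+\frac{2a_{2}\cot\vartheta}{a_{1}}\im F\\
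=a_{0}-a_{2}+x\Big(\frac{a^{2}_{1}-2a^{2}_{2}+2a^{2}_{2}|u|^{2}}{a_{1}}+2a_{2}x\Big).
\end{multline*}
This is positive at $\lambda\zeta$ for $|\lambda|<1$, and nonnegative at $\zeta$, where $F(\zeta)\neq0$. Thus $F$ is one-sided on $(-1,1]$, and Theorem~\ref{Th:Phase} gives stability.

If $a_{0}<a_{2}$, let one sensing agent and one relay swap their estimates at each step. The last factor in \eqref{eq:Det} is $(F(z)+F(-z))/2$. It is real on the imaginary axis, equals $1$ at $z=0$, and equals $a_{0}-a_{2}$ at $z=\mathrm{j}$. It therefore vanishes in $\mathbb{D}$. The divergence persists when small equal self-weights are added.

For (c), pass the estimates around a directed ring of $N$ agents, one of which senses. The eigenvalues of $\B^{N}$ include those of $(\I-\g_{r}\h^{\T})\A^{N}_{0}$, whose trace $2-\alpha-N\beta$ is below $-2$ for large $N$. Again, the divergence persists when small self-weights are added.
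\end{IEEEproof}

The version of the filter in~\cite{CS} also pools observations, so that each agent processes those of its whole neighbourhood. Its error matrix is $\B$ with $\J_{l}$ replaced by $\sum_{i\in\mathcal{N}_{l}}\J_{i}$. Unequal neighbourhood sizes then act as unequal noise levels.

\begin{corollary}
For every model \eqref{eq:CV}, there are $r_{0}>0$ and a lazy network with symmetric weights in which every agent has $\mathbf{U}_{l}=\I$ and $\mathbf{R}_{l}=r_{0}\I$, yet the classical filter with pooled observations has $\rho(\B)>1$.
\label{Cor:Pool}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{Cor:Pool}]
The proof of Theorem~\ref{Th:Kalman} gives a divergent lazy network with symmetric weights and noise levels $1$ and $1/2$. Let it have $N$ agents. By \eqref{eq:Moments} and \eqref{eq:Damping}, $\g_{r}\to\0$ as $r\to\infty$. The network therefore still diverges if the relays are given sensors of a large integer noise level $K$.

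Now put $r_{0}=NK$. Attach agents of degree one until the neighbourhoods of the original agents of levels $1$, $1/2$ and $K$ have sizes $NK$, $2NK$ and $N$, respectively. After pooling, agent $l$ has noise level $r_{0}/|\mathcal{N}_{l}|$, so the original agents keep their matrices $\G_{l}\HH_{l}$. Remark~\ref{Rem:Attach} completes the proof.
\end{IEEEproof}

In the simulation of~\cite{TWGH}, every sensor has $r=0.16$, while $q_{12}-q_{11}=6.4\times10^{-9}$. Without pooling, Theorem~\ref{Th:CV}(b) gives stability for any reversible weights. With pooling, it still covers the vertical axis, on which the local covariances diverge, because the axes decouple and there is only one vertical sensor. For reversible weights, this accounts for the reported coexistence of divergent covariances and convergent errors.

The analysis also yields a remedy for position sensors that needs no further communication. Let all agents agree on one nominal level $r>0$ with $4r\geq q_{12}-q_{11}$, and use
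\begin{equation}
\G_{l}=\frac{r}{\max\{1,r\|\J_{l}\|\}}\,(\mathbf{U}^{\T}_{l}\mathbf{R}^{-1}_{l})\otimes\g_{r}.
\label{eq:Repair}
\end{equation}
This is the Kalman gain at every agent whose noise levels equal $r$. At all agents, it has the form required by Theorem~\ref{Th:Phase}, with $\mathbf{E}_{l}$ a positive multiple of $\J_{l}$. Since $F_{r}$ was shown to be one-sided on $(-1,1]$, the filter is stable on every collectively detectable reversible network, whatever the directions and accuracies of its position sensors.

\section{Conclusion}

The stability of diffusion filters whose gains do not depend on the network has been analysed for fixed reversible weights. Local designs can match the centralized criterion exactly for power-bounded dynamics. Knowledge of the sensors extends this to linearly growing dynamics and no further, with sufficiency proved when non-real eigenvalues on the unit circle are semisimple. The constant-velocity target lies between these classes. There, the classical filter with position sensors is stable on all collectively detectable lazy networks precisely when it uses one noise level, and the gains \eqref{eq:Repair} remove this restriction. Switching networks, estimation accuracy, and the classification in Theorem~\ref{Th:List} for defective non-real eigenvalues remain outside these results.

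\begin{thebibliography}{99}

\bibitem{Olfati} R. Olfati-Saber, ``Distributed Kalman filtering for sensor networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007, pp. 5492--5498.

\bibitem{Carli} R. Carli, A. Chiuso, L. Schenato, and S. Zampieri, ``Distributed Kalman filtering based on consensus strategies,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 26, no. 4, 2008.

\bibitem{CS} F. S. Cattivelli and A. H. Sayed, ``Diffusion strategies for distributed Kalman filtering and smoothing,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 9, 2010.

\bibitem{Sayed} A. H. Sayed, ``Diffusion adaptation over networks,'' arXiv:1205.4220, 2012.

\bibitem{TWGH} S. P. Talebi, S. Werner, V. Gupta, and Y.-F. Huang, ``On stability and convergence of distributed filters,'' arXiv:2102.11250, 2021.

\bibitem{BC} G. Battistelli and L. Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol. 50, no. 3, 2014.

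\bibitem{Qian} J. Qian, P. Duan, Z. Duan, and L. Shi, ``Harmonic-coupled Riccati equation and its applications in distributed filtering,'' arXiv:2211.11247, 2022.

\bibitem{PM} S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 2, 2017.

\bibitem{MS} A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 11, 2018.

\bibitem{KJ} U. A. Khan and A. Jadbabaie, ``Networked estimation under information constraints,'' arXiv:1111.4580, 2011.

\bibitem{Fattore} G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, ``Distributed observer design for discrete-time LTI systems via Jordan canonical form,'' arXiv:2605.00210, 2026.

\bibitem{Zhao} R. Zhao, G. Yang, J. Fleming, and B. Chen, ``Distributed state estimation for discrete-time LTI systems: The design trilemma and a novel framework,'' arXiv:2603.20144, 2026.

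\bibitem{LH} T. Liu and J. Huang, ``Distributed exponential state estimation of linear systems over jointly connected switching networks,'' arXiv:2205.00218, 2022.

\bibitem{KLS} S. Koo, J. G. Lee, and H. Shim, ``On stability of a distributed observer over switching networks: The case of commutative coupling,'' arXiv:2609.26065, 2026.

\bibitem{Tuna} S. E. Tuna, ``Conditions for synchronizability in arrays of coupled linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 10, 2009.

\bibitem{TBS} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, vol. 153, 2023.

\bibitem{LV} I. Lestas and G. Vinnicombe, ``Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 10, 2006.

\bibitem{Robertson} M. S. Robertson, ``On the coefficients of a typically-real function,'' \emph{Bull. Amer. Math. Soc.}, vol. 41, 1935.

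\bibitem{KM} R. Krechetnikov and J. E. Marsden, ``Dissipation-induced instabilities in finite dimensions,'' \emph{Rev. Mod. Phys.}, vol. 79, 2007.

\bibitem{KSH} T. Kailath, A. H. Sayed, and B. Hassibi, \emph{Linear Estimation}. Prentice Hall, 2000.

\end{thebibliography}

\end{document}
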